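# Projection-free complementarity functions for p-order cones and smooth strictly convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Miao, Guo, Qi and Chen built a complementarity function for the circular cone from the explicit projection onto that cone. We construct one that needs no projection. It is defined for every smooth strictly convex proper cone, from the gauges of the cone and its dual and their gradients, and it dominates a multiple of the natural residual. For $p$-order cones with $1<p<\infty$, and for cones whose two gauges are $C^2$ off the origin, it is globally Lipschitz and equivalent in norm to the natural residual. On these cones it also gives a locally superlinear Newton method at every strongly regular solution with $(x,F(x))\ne(0,0)$. For rational $p$ it is a piecewise formula in radicals, whereas the projection onto the $6$-order cone is not. A penalized version has bounded level sets for all strictly feasible monotone problems, and gives a global linear error bound for locally Lipschitz strongly monotone ones. We also show that the level-set theorem for the function of Miao et al. fails for every half-aperture greater than $\pi/4$.

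**Keywords** Nonsymmetric cone · Complementarity function · Merit function · Level sets · Error bound

## 1 Motivation and introduction

Let $\mathcal K\subset\mathbb R^n$ be a proper cone, that is, a closed convex pointed cone with nonempty interior. Let $\mathcal K^*$ be its dual and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The conic complementarity problem asks for $x$ with
$$x\in\mathcal K,\qquad F(x)\in\mathcal K^*,\qquad \langle x,F(x)\rangle=0. \tag{1}$$
A *complementarity function* (C-function) is a map $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ whose zero set is
$$G:=\{(x,y)\in\mathcal K\times\mathcal K^*:\langle x,y\rangle=0\}.$$
It turns (1) into the equation $\phi(x,F(x))=0$. The standard example is the natural residual $\phi_{\rm NR}(x,y)=x-\Pi_{\mathcal K}(x-y)$, where $\Pi$ denotes Euclidean projection.

Penalized C-functions were introduced on the orthant to obtain bounded level sets [2,14], and were later carried over to symmetric cones [5]. For the circular cone $\mathcal L_\theta=\{(t,u):\|u\|\le t\tan\theta\}$, Miao, Guo, Qi and Chen [8] defined a bilinear product $\bullet$ and the function
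$$\phi_{\rm NR}(x,y)+\lambda\,\Pi_{\mathcal K}(x)\bullet\Pi_{\mathcal K^*}(y),\qquad\lambda>0. \tag{2}$$
Their Theorem 3.2 states that (2) is a C-function. Their Theorem 4.1 states that its level sets are bounded for strictly feasible monotone problems. Later work includes smoothing functions for circular cones [15] and merit functions for ellipsoidal cones [9] and $p$-order cones [7]. Merit functions based on projections are available for every closed convex cone [6].

Formula (2) is explicit because the projection onto $\mathcal L_\theta$ is explicit. This is already lost for the $p$-order cone, whose projection is studied in [10]. Proposition 2.1 shows that for $p=6$ no formula in radicals exists. An explicit function with the right zero set is easy to obtain, by adding $\max\{\langle x,y\rangle,0\}$ to measures of infeasibility. But such a sum vanishes to second order along the curved part of $G$, so it cannot replace $\phi_{\rm NR}$ in a linear error bound or in Newton's method.

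In this paper we construct a projection-free C-function for all smooth strictly convex cones. On $p$-order cones, and on cones whose two gauges are $C^2$ off the origin, it is globally Lipschitz and equivalent in norm to $\phi_{\rm NR}$ (Theorem 3.1). We know of no earlier closed formula with these properties for a $p$-order cone with $p\ne2$ and $n\ge3$. We then show that Theorem 4.1 of [8] is false for $\theta>\pi/4$, and prove a level-set theorem for our function that holds at every aperture. Finally, we establish a global linear error bound and the local superlinear convergence of Newton's method, under the hypotheses of Theorems 4.2 and 4.3.

Two ingredients have precedents. Duality maps appear in Moreau's decomposition in Banach spaces [3], and a componentwise description of complementary pairs of the $p$-order cone appears in [7]. The new steps are to read the scaling of the duality map from $(x,y)$ by a Lipschitz formula, and to measure the remaining defect by an $\ell_1$ distance that can be computed exactly.

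## 2 Preliminaries

Let $n=m+1\ge2$. The interiors of $\mathcal K$ and $\mathcal K^*$ meet, so after an orthogonal change of coordinates both contain $(1,0)$. Then
$$\mathcal K=\{(t,u):\gamma(u)\le t\},\qquad \mathcal K^*=\{(s,-w):\gamma^\circ(w)\le s\}.$$
Here $\gamma$ is the gauge of a convex body in $\mathbb R^m$ with $0$ in its interior, and $\gamma^\circ(w)=\max\{\langle u,w\rangle:\gamma(u)\le1\}$. **We always write $x=(t,u)$, $y=(s,-w)$ and $z=(x,y)$.** In Sections 2 and 3, $C$ denotes positive constants that depend only on the cone.

We consider three cases.

- **(S)** $\gamma$ and $\gamma^\circ$ are differentiable off the origin. Equivalently, $\mathcal K$ has a smooth strictly convex base. We put $p=2$.
- **(S²)** This is the subcase of (S) in which $\gamma$ and $\gamma^\circ$ are $C^2$ off the origin. It contains all circular and ellipsoidal cones.
- **(P)** $\gamma(u)=\|u\|_p\cot\theta$, where $1<p<\infty$, $p\ne2$ and $0<\theta<\pi/2$. These are the $p$-order cones of any aperture. The omitted value $p=2$ belongs to (S²).

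Let $q=p/(p-1)$ and $T=\nabla(\gamma^p/p)$. The map $T$ is a monotone homeomorphism of $\mathbb R^m$, positively homogeneous of degree $p-1$, with inverse $\nabla((\gamma^\circ)^q/q)$. It satisfies
$$\gamma^\circ(Td)=\gamma(d)^{p-1},\qquad\langle d,Td\rangle=\gamma(d)^p.$$
If $\gamma(d)=1$, then $\nabla\gamma(d)=Td$ and $\nabla\gamma^\circ(Td)=d$. In case (P), $T$ acts componentwise by $\tau(d)=\cot^p\theta\,|d|^{p-1}\operatorname{sgn}d$.

Put $g(A,B,d):=\big(A(1,d),\,B(1,-Td)\big)$. The equality case of $\langle u,w\rangle\le\gamma(u)\gamma^\circ(w)$ gives
$$G=(\mathcal K\times\{0\})\cup(\{0\}\times\mathcal K^*)\cup\{g(A,B,d):A,B\ge0,\ \gamma(d)=1\}. \tag{3}$$
If $r=\phi_{\rm NR}(z)$, Moreau's decomposition gives $(x-r,y-r)\in G$. Also $\phi_{\rm NR}$ is $1$-Lipschitz, because $2\Pi_{\mathcal K}-I$ is nonexpansive. Hence
$$\|\phi_{\rm NR}(z)\|\le\operatorname{dist}(z,G)\le\sqrt2\,\|\phi_{\rm NR}(z)\|. \tag{4}$$

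Problem (1) is *strictly feasible* if some $\bar x\in\operatorname{int}\mathcal K$ has $F(\bar x)\in\operatorname{int}\mathcal K^*$. We use the following known facts.

**Lemma 2.1** ([4, Theorems 2.3.3, 2.3.5 and 2.4.4]) *Let $F$ be continuous and monotone. The solution set of (1) is convex. It is nonempty and compact if and only if (1) is strictly feasible. It is a singleton if $F$ is strongly monotone.*

Call a map *piecewise radical* if its domain has a finite semialgebraic partition such that, on each piece, every component is built from the coordinates and real constants by field operations and real roots. This allows $|\cdot|$, $\min$ and $\max$.

**Proposition 2.1** *For $\mathcal K=\{(t,u)\in\mathbb R^3:\|u\|_6\le t\}$, neither $\Pi_{\mathcal K}$ nor $\phi_{\rm NR}$ is piecewise radical.*

*Proof* Since $\phi_{\rm NR}(x,0)=x-\Pi_{\mathcal K}(x)$, it suffices to treat the projection. Take $x=(-1+\varepsilon^4,\,1+\varepsilon^4,\,\varepsilon^5\beta)$ with $\beta>0$ and small $\varepsilon>0$. This point is outside $\mathcal K\cup(-\mathcal K^*)$. By (3), $\Pi_{\mathcal K}(x)=A(1,d_1,d_2)$, where $A,B>0$, $d_1^6+d_2^6=1$ and
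$$A-B=-1+\varepsilon^4,\qquad Ad_1+Bd_1^5=1+\varepsilon^4,\qquad Ad_2+Bd_2^5=\varepsilon^5\beta.$$
As $\varepsilon\to0$, we have $A\to0$, $B\to1$ and $d_1\to1$. The third equation gives $d_2=O(\varepsilon)$, so $d_1=1-O(\varepsilon^6)$. Adding the first two gives $A/\varepsilon^4\to1$. Therefore $Ad_2/\varepsilon^5\to\sigma(\beta)$, the real root of $\sigma^5+\sigma=\beta$.

Suppose that $\Pi_{\mathcal K}$ is piecewise radical. By cell decomposition, one formula gives $Ad_2$ for all $\beta$ in some interval and all sufficiently small $\varepsilon>0$, depending on $\beta$. We claim that its value is a Puiseux series in $\varepsilon$ whose coefficients are radical functions of $\beta$. This follows by induction on the formula, shrinking the interval so that leading coefficients do not vanish. Indeed, field operations preserve the property, and a root of such a series is a root of its leading term times a binomial series.

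Thus $\sigma(\beta)$ is radical on an interval. But $\sigma^5+\sigma$ has four distinct critical values, so $\sigma^5+\sigma-\beta$ has Galois group $S_5$ over $\mathbb C(\beta)$. This is a contradiction. □

## 3 C-functions without projections

Our function has a scalar part and a vector part. For the scalar part, set
$$a=\gamma(u),\quad b=\gamma^\circ(w),\quad\delta=t-s,\quad N=\max\{|\delta|,a+b\},\quad\omega=\frac{N+\delta}{2N},$$
with $\omega=\frac12$ if $N=0$. Define
$$\chi=\omega(t-a)+(1-\omega)(s-b),\qquad\phi_0=\min\{t,s,\chi\},\qquad A=t-\phi_0,\qquad B=s-\phi_0. \tag{5}$$
Then $A,B\ge0$ and $A-B=\delta$. In particular, $\omega\ge\frac12$ if $A\ge B$, and $\omega\le\frac12$ if $A\le B$.

**Lemma 3.1**

(a) *The functions $\phi_0$, $A$ and $B$ are globally Lipschitz in $z$.*

(b) *If $\delta\ge a+b$, then $B=0$. If $-\delta\ge a+b$, then $A=0$.*

(c) *We have $a+b\le4\max\{A,B\}$.*

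*Proof* (a) Write $\chi=\frac12(t+s-a-b)+\delta(\delta-a+b)/(2N)$. As a function of $(\delta,a,b)\in\mathbb R\times\mathbb R_+^2$, the last term is positively homogeneous of degree one and locally Lipschitz off the origin. Hence it is Lipschitz, and so are the gauges.

For (b) and (c), we may assume by symmetry that $\delta\ge0$. The case $N=0$ is immediate.

(b) If $\delta\ge a+b$, then $\omega=1$ and $\chi=t-a\ge s$. So $\phi_0=s$.

(c) If $\delta\ge N/2$, then $A\ge\delta\ge(a+b)/2$. Otherwise $\omega\ge1-\omega\ge\frac14$, and $A\ge t-\chi=\omega a+(1-\omega)(b+\delta)\ge(a+b)/4$. □

By (c), the point $(A,B,u,w)$ lies in the convex cone
$$D:=\{(A,B,u,w):A,B\ge0,\ \gamma(u)+\gamma^\circ(w)\le4(A+B)\}.$$
The vector part $R:D\to\mathbb R^m$ measures how far $(u,w)$ is from the closed set
$$\Gamma_{A,B}:=\{(Ad,\,BTd):d\in\mathbb R^m\}.$$
Put $R=-w$ if $B=0$, and $R=u$ if $A=0$. These rules agree when $A=B=0$, since then $u=w=0$. For $A,B>0$, consider the horizontal and vertical defects
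$$h=u-AT^{-1}(w/B),\qquad v=BT(u/A)-w.$$
In case (S), define
$$R=\frac{A^2v+B^2h}{A^2+B^2}=\frac{AB\,(Tu-T^{-1}w)+B^2u-A^2w}{A^2+B^2}. \tag{6}$$
In case (P), let $\rho=\big(A\tan^p\theta/((p-1)B)\big)^{1/(p-2)}$, so that $B\tau'(\rho)=A$, and define
$$R_i=\operatorname{sgn}(v_i)\,\min\Big\{|u_i-Ad|+|w_i-B\tau(d)|\ :\ d\in\big\{u_i/A,\ \tau^{-1}(w_i/B),\ \rho,\ -\rho\big\}\Big\}. \tag{7}$$
The proposed function is
$$\phi(x,y):=\big(\phi_0,\ R(A,B,u,w)\big). \tag{8}$$

**Lemma 3.2** *The map $R$ is continuous on $D$ and vanishes when $(u,w)\in\Gamma_{A,B}$. Moreover,*
$$\operatorname{dist}\big((u,w),\Gamma_{A,B}\big)\le\sqrt2\,\|R\|.$$
*In cases (S²) and (P), $R$ is Lipschitz on $D$.*

*Proof* The vanishing is clear. So is the distance estimate when $AB=0$.

*Case (S).* The last expression in (6) is valid and continuous whenever $A+B>0$. It has norm at most $C(\|u\|+\|w\|)$, so $R$ is also continuous at the origin.

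Let $A,B>0$. Then $\Gamma_{A,B}$ is the graph of a continuous monotone map on $\mathbb R^m$. By Minty's theorem, it contains a point $(u-e,w+e)$. It also contains $(u-h,w)$ and $(u,w+v)$. Monotonicity gives $\langle h,e\rangle\ge\|e\|^2$ and $\langle v,e\rangle\ge\|e\|^2$. Since $R$ is a convex combination of $h$ and $v$, we obtain $\|e\|\le\|R\|$. This proves the estimate.

In case (S²), the maps $T$ and $T^{-1}$ are $C^1$ off the origin and homogeneous of degree one, hence Lipschitz. Thus $R$ is locally Lipschitz on $D\setminus\{0\}$, and homogeneity makes it Lipschitz on $D$.

*Case (P).* Put $\psi_i(d)=|u_i-Ad|+|w_i-B\tau(d)|$. We first show that
$$|R_i|=\min_{d\in\mathbb R}\psi_i(d). \tag{9}$$
This is clear if $AB=0$, so let $A,B>0$. Every minimizer lies in the closed interval with endpoints $u_i/A$ and $\tau^{-1}(w_i/B)$. On that interval $\psi_i$ equals $\pm(Ad-B\tau(d))$ plus a constant. The function $Ad-B\tau(d)$ is strictly monotone on each of $(-\infty,-\rho]$, $[-\rho,\rho]$ and $[\rho,\infty)$. So a minimizer is one of the four candidates in (7), which proves (9). The location of the minimizer also shows that
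$$R_i=u_i-w_i-Ad+B\tau(d)\quad\text{for every minimizer } d. \tag{10}$$
The distance estimate follows from (9), because $\Gamma_{A,B}$ is a product of plane curves.

On $D\setminus\{0\}$, a minimizer satisfies $\psi_i(d)\le\psi_i(0)$, and hence
$$A|d|+B|\tau(d)|\le2(|u_i|+|w_i|)\le C(A+B).$$
Thus $|d|\le C$. So $|R_i|$ is a minimum of uniformly Lipschitz functions of $(A,B,u,w)$, and is Lipschitz on $D$.

Finally, $R_i$ has the sign of the continuous function $B\tau(u_i)-A^{p-1}w_i$ throughout $D$. A segment on which $R_i$ changes sign therefore contains a zero of $R_i$. It follows that $R_i$ is Lipschitz as well. □

**Theorem 3.1** *Let $\phi$ be given by (8).*

(a) *In cases (S) and (P), $\phi$ is a continuous C-function, and $\|\phi_{\rm NR}\|\le C\|\phi\|$ on $\mathbb R^n\times\mathbb R^n$.*

(b) *In cases (S²) and (P), $\phi$ is globally Lipschitz, and*
$$C^{-1}\|\phi_{\rm NR}(x,y)\|\le\|\phi(x,y)\|\le C\|\phi_{\rm NR}(x,y)\|\qquad\text{for all }x,y.$$

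(c) *In case (P) with $p$ rational, $\phi$ is piecewise radical.*

*Proof* Continuity and Lipschitz continuity follow from Lemmas 3.1 and 3.2. Part (c) is read off from the formulas.

We check that $\phi$ vanishes on the three sets in (3). If $x\in\mathcal K$ and $y=0$, then $\delta\ge a+b$, so $B=0$ and $\phi=y=0$. The second set is symmetric. On the third set $a=t$ and $b=s$. Hence $\phi_0=0$, $A=t$, $B=s$ and $(u,w)\in\Gamma_{A,B}$, so again $\phi=0$. With (4), this gives the upper bound in (b).

By (4), it remains to prove that $\operatorname{dist}(z,G)\le C\varepsilon$, where $\varepsilon=\|\phi(z)\|$. Let $M=\max\{A,B\}$. If $M=0$, then $u=w=0$ and $t=s=\phi_0$, and the claim holds.

Suppose that $M>0$. Let $(Ad,BTd)$ be a point of $\Gamma_{A,B}$ nearest to $(u,w)$, and put $\kappa=\gamma(d)$ and $\hat z=g(A,B,d)$. Lemma 3.2 and (5) give
$$\|z-\hat z\|+|a-A\kappa|+|b-B\kappa^{p-1}|\le C\varepsilon. \tag{11}$$
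Since $0\in\Gamma_{A,B}$, the nearest point has norm at most $2\|(u,w)\|\le CM$. Thus $A\kappa+B\kappa^{p-1}\le CM$, and so $\kappa\le C$.

Consider
$$\nu=\omega A(1-\kappa)+(1-\omega)B(1-\kappa^{p-1}).$$
Its two terms have the same sign, and the larger of $A,B$ carries weight at least $\frac12$. Moreover, $(1-\kappa^{p-1})/(1-\kappa)$ extends to a positive continuous function on $[0,C]$. Therefore
$$A|1-\kappa|+B|1-\kappa^{p-1}|\le C|\nu|. \tag{12}$$
Now $\chi-\phi_0=\omega(A-a)+(1-\omega)(B-b)$ differs from $\nu$ by at most $C\varepsilon$, by (11). Since $\min\{A,B,\chi-\phi_0\}=0$, we get
$$|\min\{A,B,\nu\}|\le C\varepsilon.$$

*Case 1* If $\nu\le\min\{A,B\}$, then $|\nu|\le C\varepsilon$. The pair $\big(A(\kappa,d),\,B(\kappa^{p-1},-Td)\big)$ belongs to $G$. By (12), it is within $C\varepsilon$ of $\hat z$.

*Case 2* If $\nu>\min\{A,B\}$, then $\kappa<1$ and $\min\{A,B\}\le C\varepsilon$. So $\hat z\in\mathcal K\times\mathcal K^*$, and one of its two blocks has norm at most $C\varepsilon$. Replacing that block by $0$ gives a point of $G$.

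In both cases, (11) completes the proof. □

**Remark 3.1** For $\mathcal L_\theta$ we have $T=\cot^2\theta\,I$, and (6) becomes
$$R=\frac{A+B\tan^2\theta}{A^2+B^2}\,\big(B\cot^2\theta\,u-Aw\big).$$
This is a positive multiple of the vector part of the product $(A,u)\bullet(B,-w)$ of [8]. So (8) extends that product to other cones, with a normalization that makes the projections in (2) unnecessary.

## 4 Merit functions for the conic complementarity problem

Fix $\lambda>0$ and define
$$\phi_\lambda(x,y):=\big(1+\lambda\max\{\langle x,y\rangle,0\}\big)\,\phi(x,y),\qquad f_\lambda(x):=\tfrac12\|\phi_\lambda(x,F(x))\|^2.$$
By Theorem 3.1, $\phi_\lambda$ is a C-function and $f_\lambda$ is a merit function for (1). Neither requires a projection.

### 4.1 Bounded level sets

We first show that Theorem 4.1 of [8] needs correction, even for affine $F$.

**Example 4.1** Let $\mathcal K=\mathcal L_\theta$ with $\pi/4<\theta<\pi/2$. In the plane of the first two coordinates, take
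$$k_\pm=(\cos\theta,\pm\sin\theta),\qquad l=(\sin\theta,-\cos\theta).$$
The map $F(x)=x-\langle x,k_+\rangle k_+-k_-$ is monotone. For $\bar x=(\beta,0,\dots,0)$ we have $F(\bar x)=\beta\sin\theta\,l-k_-$, and so
$$\langle F(\bar x),k_+\rangle=-\cos2\theta>0,\qquad\langle F(\bar x),k_-\rangle=\beta\sin\theta\sin2\theta-1.$$
A vector in this plane lies in $\operatorname{int}\mathcal K^*$ when both inner products are positive. Hence $\bar x$ is strictly feasible for large $\beta$.

Now let $x=\beta k_+$ with $\beta\ge0$. Then $F(x)=-k_-$, so $\Pi_{\mathcal K^*}(F(x))=0$ and $x-F(x)\in\mathcal K$. The function (2) therefore equals $-k_-$ along this whole ray, for every $\lambda$. Its level set at height $1$ is unbounded.

The function $f_\lambda$ has no such defect.

**Theorem 4.1** *Let $F$ be continuous and monotone.*

(a) *In cases (S) and (P), if (1) is strictly feasible, then*
$$\liminf_{\|x\|\to\infty}\frac{f_\lambda(x)}{\|x\|^2}>0.$$
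*In particular, all level sets of $f_\lambda$ are bounded.*

(b) *In cases (S²) and (P), all level sets of $f_\lambda$ are bounded if and only if (1) is strictly feasible.*

*Proof* (a) Let $\bar x$ be strictly feasible and put $\bar y=F(\bar x)$. Choose $\varepsilon>0$ such that $\langle x',\bar y\rangle\ge\varepsilon\|x'\|$ on $\mathcal K$ and $\langle\bar x,y'\rangle\ge\varepsilon\|y'\|$ on $\mathcal K^*$. For $y=F(x)$, put
$$r=\phi_{\rm NR}(x,y),\qquad\sigma=\|x-r\|+\|y-r\|.$$
Monotonicity gives $\langle x,y\rangle\ge\langle x,\bar y\rangle+\langle\bar x,y\rangle-\langle\bar x,\bar y\rangle$. Since $(x-r,y-r)\in G$, there is $C_1>0$, independent of $x$, such that
$$\varepsilon\sigma-C_1(1+\|r\|)\le\langle x,y\rangle\le\sigma\|r\|+\|r\|^2. \tag{13}$$

Let $c_1=\min\{1/2,\ \varepsilon/(8C_1)\}$. If $\|r\|\ge c_1\|x\|$, Theorem 3.1(a) gives $\|\phi_\lambda(x,y)\|\ge c_1\|x\|/C$.

Otherwise $\sigma\ge\|x\|/2$ and $\|r\|\le2c_1\sigma\le\sigma$. For large $\|x\|$, (13) then yields
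$$\varepsilon\sigma/2\le\langle x,y\rangle\le2\sigma\|r\|.$$
Thus $\|r\|\ge\varepsilon/4$ and $\langle x,y\rangle\ge\varepsilon\|x\|/4$. Hence $\|\phi_\lambda(x,y)\|\ge\lambda\varepsilon^2\|x\|/(16C)$.

(b) Suppose that all level sets are bounded. For $\varepsilon>0$, let $x_\varepsilon$ solve (1) with $F+\varepsilon I$ in place of $F$. By monotonicity,
$$\langle x_\varepsilon,F(0)\rangle\le\langle x_\varepsilon,F(x_\varepsilon)\rangle=-\varepsilon\|x_\varepsilon\|^2\le0.$$
So the penalty factor at $x_\varepsilon$ equals $1$, and $\varepsilon\|x_\varepsilon\|\le\|F(0)\|$. The pair $(x_\varepsilon,F(x_\varepsilon))$ is within $\varepsilon\|x_\varepsilon\|$ of $G$. By Theorem 3.1(b), all the points $x_\varepsilon$ lie in one level set.

A cluster point as $\varepsilon\to0$ solves (1). The solution set is the zero level set, so it is nonempty and compact. Lemma 2.1 gives strict feasibility. □

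### 4.2 A global error bound

For strongly monotone $F$, Theorems 4.6 and 4.9 of [8] bound $\|x-x^*\|$ by the fourth root of their squared-residual merit functions. For $f_\lambda$ the square root suffices, and strong monotonicity is needed only near the solution.

**Theorem 4.2** *In cases (S) and (P), let $F$ be continuous and monotone. Suppose that $F$ is Lipschitz and strongly monotone on a neighborhood of a solution $x^*$. Then there is $C_2>0$ such that*
$$\|x-x^*\|\le C_2\,f_\lambda(x)^{1/2}\qquad\text{for all }x\in\mathbb R^n.$$

*Proof* Near $x^*$ we use the classical argument for the natural residual [11]. Let $\mu$ and $\ell$ be the local monotonicity and Lipschitz constants, and let $r=\phi_{\rm NR}(x,F(x))$. Both $(x-r,F(x)-r)$ and $(x^*,F(x^*))$ lie in $G$. Therefore
$$\langle x-r-x^*,\ F(x)-r-F(x^*)\rangle\le0.$$
This gives $\mu\|x-x^*\|\le(1+\ell)\|r\|$, and Theorem 3.1(a) proves the bound near $x^*$.

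In particular, $x^*$ is an isolated solution. By Lemma 2.1, it is the only solution and (1) is strictly feasible. Theorem 4.1(a) gives the bound for large $\|x\|$. On the remaining compact set, $f_\lambda$ is continuous and positive. □

### 4.3 Newton's method

In this subsection we assume (S²) or (P). Let $U$ be the set of points having a neighborhood on which one of the following holds throughout.

1. $B=0$, so that $\phi=y$.
2. $A=0$, so that $\phi=x$.
3. $A,B>0$ and no component of $u$ or $w$ vanishes. In case (P), each minimum in (7) is also attained at one fixed choice among its four candidates.

The set $U$ is open. It is dense because, in any finite closed cover of an open set, the interiors have dense union. On branch 3 we have $\phi_0=\chi$ and, by Lemma 3.1(b), $|\delta|<a+b$. Together with (10), this shows that $\phi$ is $C^1$ on $U$. Define
$$\mathcal V(z):=\{\lim\phi'(z_k):z_k\in U,\ z_k\to z\}.$$
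These sets are nonempty, uniformly bounded and contained in Clarke's generalized Jacobian. The map $\mathcal V$ has closed graph.

**Lemma 4.1** *Let $z^*\in G\setminus\{0\}$, $V\in\mathcal V(z^*)$ and $V\zeta=0$. Then $\zeta$ is a limit of velocity vectors of $C^1$ curves in $G$, taken at points that tend to $z^*$.*

*Proof* Write $V=\lim\phi'(z_k)$, with all $z_k$ on the same branch. On branch 1 we have $y^*=0$ and $\zeta=(\dot x,0)$. This is a velocity at every point of $\operatorname{int}\mathcal K\times\{0\}$. Branch 2 is symmetric.

On branch 3, the inequality $|\delta|\le a+b$ holds at $z^*$. By (3), $z^*=g(A^*,B^*,d^*)$ with $\gamma(d^*)=1$ and $A^*+B^*>0$. The value of $\omega$ there is $\omega^*=A^*/(A^*+B^*)$. Let $A_k,B_k$ be the values of $A,B$ at $z_k$.

*Step 1: nearby tangent spaces.* In case (S²), put $d_k=d^*$. In case (P), let $\tilde d_k$ be the vector of selected minimizers in (7), and put $d_k=\tilde d_k/\gamma(\tilde d_k)$. Since $R\to0$,
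$$A_k\tilde d_k+B_kT\tilde d_k\to A^*d^*+B^*Td^*.$$
Hence $\tilde d_k\to d^*$ and $d_k\to d^*$. The components of $\tilde d_k$ are nonzero, so in both cases $T$ is $C^1$ near $d_k$.

Set $S_k=(B_k/A_k)T'(d_k)$, which is symmetric positive semidefinite, and $Q_k=(I+S_k)^{-1}$. Pass to a subsequence with $Q_k\to Q$. For a direction $\zeta=(\dot t,\dot u,\dot s,-\dot w)$, put
$$\xi_k=\dot u-\dot t\,d_k,\qquad\eta_k=\dot w-\dot s\,Td_k,$$
and define
$$\Lambda_k\zeta=\Big(\omega^*\langle Td_k,\xi_k\rangle+(1-\omega^*)\langle d_k,\eta_k\rangle,\ \ (I-Q_k)\xi_k-Q_k\eta_k\Big).$$
Denote the limits by $\xi$, $\eta$ and $\Lambda$.

The second block of $\Lambda_k\zeta$ vanishes exactly when $\eta_k=S_k\xi_k$. In that case Euler's identity $T'(d)d=(p-1)Td$ gives
$$\langle d_k,\eta_k\rangle=(p-1)(B_k/A_k)\langle Td_k,\xi_k\rangle.$$
So $\Lambda_k\zeta=0$ implies $\langle Td_k,\xi_k\rangle=0$, which says that $\xi_k$ is tangent to $\{\gamma=1\}$ at $d_k$. Then $\zeta$ is the velocity of a curve in $G$ through $g(A_k,B_k,d_k)$, with $\dot A=\dot t$, $\dot B=\dot s$ and $\dot d=\xi_k/A_k$.

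The limit $\Lambda$ is onto. Indeed, taking $\eta=-\xi$ shows that its second block is onto. The choice $(\xi,\eta)=(A^*d^*,(p-1)B^*Td^*)$ annihilates the second block, because $(A_kd_k,(p-1)B_kTd_k)$ does so for $\Lambda_k$. For this choice the first component is $\omega^*A^*+(1-\omega^*)(p-1)B^*>0$.

Consequently, every vector of $\ker\Lambda$ is a limit of vectors of $\ker\Lambda_k$. It remains to show that $V\zeta=0$ implies $\Lambda\zeta=0$.

*Step 2: the scalar part.* From now on, dots denote derivatives at $z_k$ along $\zeta$. We have
$$\dot\phi_0=\omega\big(\dot t-\langle\nabla\gamma(u),\dot u\rangle\big)+(1-\omega)\big(\dot s-\langle\nabla\gamma^\circ(w),\dot w\rangle\big)+(t-a-s+b)\,\dot\omega.$$
The last term tends to zero, since $\omega$ is Lipschitz near $z^*$. The gradients of the gauges are bounded. If $\omega^*>0$, then $\nabla\gamma(u)\to Td^*$. If $\omega^*<1$, then $\nabla\gamma^\circ(w)\to d^*$.

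Thus $-\dot\phi_0$ tends to the first component of $\Lambda\zeta$, which must therefore vanish. We also obtain $\dot A\to\dot t$ and $\dot B\to\dot s$.

*Step 3: the vector part in case (P).* Fix $i$ and write $d$ for the $i$th component of $\tilde d_k$. Put
$$\tilde S=B_k\tau'(d)/A_k,\qquad\tilde\xi=\dot u_i-d\dot A,\qquad\tilde\eta=\dot w_i-\tau(d)\dot B.$$
Differentiating (10) gives
$$\dot R_i=\begin{cases}\tilde S\tilde\xi-\tilde\eta&\text{for the candidate }u_i/A,\\ \tilde\xi-\tilde\eta/\tilde S&\text{for the candidate }\tau^{-1}(w_i/B),\\ \tilde\xi-\tilde\eta&\text{for the candidates }\pm\rho,\text{ where }\tilde S=1.\end{cases}$$
In every case $|\dot R_i|\ge|\tilde S\tilde\xi-\tilde\eta|/(1+\tilde S)$.

Here $S_k$ and $Q$ are diagonal, and $\tilde S=\gamma(\tilde d_k)^{p-2}(S_k)_{ii}$. Hence $1/(1+\tilde S)\to Q_{ii}$. Also $\tilde\xi\to\xi_i$, $\tilde\eta\to\eta_i$ and $\dot R_i\to0$. We conclude that $(I-Q)\xi-Q\eta=0$.

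*Step 4: the vector part in case (S²).* The matrix $T'(d^*)$ is positive definite, since $T^{-1}$ is $C^1$ off the origin.

Suppose that $A^*,B^*>0$, and put $S=\lim S_k$. Then $h,v\to0$, while $\dot v\to S\xi-\eta$ and $\dot h\to S^{-1}(S\xi-\eta)$. By (6), $\dot R\to0$ forces $S\xi=\eta$.

If $B^*=0$, then $Q=I$. Since $T$ and $T^{-1}$ are Lipschitz, the last expression in (6) gives $\dot R\to-\eta$. If $A^*=0$, then $Q=0$ and, in the same way, $\dot R\to\xi$.

In all three cases the second block of $\Lambda\zeta$ vanishes. □

Let $F$ be $C^1$. A solution $x^*$ is *strongly regular* [13] if the following holds. When $F(x)$ in (1) is replaced by $F(x^*)+F'(x^*)(x-x^*)+e$, the problem has, for all small $e$, a unique solution near $x^*$, and this solution is Lipschitz in $e$. Positive definiteness of $F'(x^*)$ is sufficient. Strict complementarity is not required.

**Theorem 4.3** *Assume (S²) or (P), and let $F$ be $C^1$. Let $x^*$ be a strongly regular solution with $z^*=(x^*,F(x^*))\ne0$. For $x^0$ near $x^*$, the iteration*
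$$x^{k+1}=x^k-W_k^{-1}\phi(x^k,F(x^k)),\qquad W_k=V_k\begin{bmatrix}I\\F'(x^k)\end{bmatrix},\quad V_k\in\mathcal V(x^k,F(x^k)),$$
*is well defined and converges Q-superlinearly to $x^*$.*

*Proof* Put $J=F'(x^*)$. A point $(x,y)\in G$ solves the linearized problem with $e=y-F(x^*)-J(x-x^*)$. Strong regularity therefore gives $\ell>0$ such that
$$\|x-x'\|\le\ell\,\|(y-y')-J(x-x')\|$$
for all $(x,y),(x',y')\in G$ near $z^*$. By Lemma 4.1, every $(\dot x,\dot y)$ in the kernel of some $V\in\mathcal V(z^*)$ satisfies $\|\dot x\|\le\ell\|\dot y-J\dot x\|$.

So $\dot x\mapsto V(\dot x,J\dot x)$ is nonsingular for each such $V$. Since $\mathcal V$ is bounded and has closed graph, the matrices $W_k$ have uniformly bounded inverses near $x^*$.

Next, $\phi$ is semismooth at $z^*$. In case (P), it is Lipschitz and definable in the o-minimal structure $\mathbb R_{\exp}$, and such maps are semismooth [1]. In case (S²), $T$ and $T^{-1}$ are $C^1$ off the origin and are semismooth at the origin by Euler's identity. The denominators $N$ and $A^2+B^2$ are positive at $z^*$. So, near $z^*$, $\phi$ is a composition of semismooth maps, and hence is semismooth [4, Section 7.4].

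It follows that $\phi(z)-V(z-z^*)=o(\|z-z^*\|)$, uniformly in $V\in\mathcal V(z)$. As in [12], we conclude that
$$x^{k+1}-x^*=-W_k^{-1}\big[\phi(x^k,F(x^k))-W_k(x^k-x^*)\big]=o(\|x^k-x^*\|).\qquad\square$$

## 5 Conclusion and future direction

An explicit projection is not needed for an explicit C-function. On every $p$-order cone with $1<p<\infty$, formula (8) is Lipschitz and equivalent in norm to the natural residual, and it supports Newton's method as stated in Theorem 4.3. The level-set and error-bound results for the penalized function hold on all smooth strictly convex cones. In particular, they give a replacement for Theorem 4.1 of [8] on all circular cones.

Three limitations remain. The constants in Theorem 3.1 depend on the cone. Theorem 4.3 excludes the case $x^*=F(x^*)=0$, which one evaluation of $F$ detects. Finally, (8) is a closed formula only when the two gauges and their gradients are explicit. It would be useful to find formulas with the same properties for the power and exponential cones.

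## References

1. Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. Math. Program. **117**, 5–19 (2009)
2. Chen, B., Chen, X., Kanzow, C.: A penalized Fischer–Burmeister NCP-function. Math. Program. **88**, 211–216 (2000)
3. Combettes, P.L., Reyes, N.N.: Moreau's decomposition in Banach spaces. Math. Program. **139**, 103–114 (2013)
4. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, vols. I and II. Springer, New York (2003)
5. Kum, S., Lim, Y.: Penalized complementarity functions on symmetric cones. J. Glob. Optim. **46**, 475–485 (2010)
6. Lu, N., Huang, Z.-H.: Three classes of merit functions for the complementarity problem over a closed convex cone. Optimization **62**, 545–560 (2013)
7. Miao, X.-H., Chang, Y.-L., Chen, J.-S.: On merit functions for $p$-order cone complementarity problem. Comput. Optim. Appl. **67**, 155–173 (2017)
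8. Miao, X.-H., Guo, S., Qi, N., Chen, J.-S.: Constructions of complementarity functions and merit functions for circular cone complementarity problem. Comput. Optim. Appl. **63**, 495–522 (2016)
9. Miao, X.-H., Lu, Y., Chen, J.-S.: Construction of merit functions for ellipsoidal cone complementarity problem. Pac. J. Optim. **16** (2020)
10. Miao, X.-H., Qi, N., Chen, J.-S.: Projection formula and one type of spectral factorization associated with $p$-order cone. J. Nonlinear Convex Anal. **18**, 1699–1705 (2017)
11. Pang, J.-S.: A posteriori error bounds for the linearly-constrained variational inequality problem. Math. Oper. Res. **12**, 474–484 (1987)
12. Qi, L.: Convergence analysis of some algorithms for solving nonsmooth equations. Math. Oper. Res. **18**, 227–244 (1993)
13. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. **5**, 43–62 (1980)
14. Sun, D., Qi, L.: On NCP-functions. Comput. Optim. Appl. **13**, 201–220 (1999)
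15. Tang, J., Chen, Y.: Smoothing functions and algorithm for nonsymmetric circular cone complementarity problems. Appl. Math. **67**, 209–231 (2022)
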